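# On the Number of Epochs Needed to Train a Deep Network on the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayou, Doucet and Rousseau (2019) showed that, on the Edge of Chaos, correlations approach 1 more slowly for smooth activation functions than for ReLU. They argued that this should accelerate training, and proposed to match a coefficient $\beta_q$ of the initialization to the depth $L$. We prove both claims for SGD in the lazy regime, with random labels and with sample sizes up to the order of the number of weights $LN^2$, where $N$ is the width. We give an explicit formula, built from the correlations alone, which bounds the number of epochs from below for every Lipschitz activation. For smooth activations it gives the exact order. With $\beta_q\asymp L$, a smooth network fits a sample proportional to its number of weights in $\Theta(L^2)$ epochs, and no activation on the Edge of Chaos does better. At a fixed point of the Edge of Chaos it takes $\Theta(L^3)$ epochs. A ReLU network takes at least $\exp(cL/\log^2L)$.

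## 1 Introduction

The mean-field theory of Poole et al. (2016) and Schoenholz et al. (2017) singles out a set of initializations, the Edge of Chaos (EOC), on which the correlation $c^l$ between two inputs converges slowly with the layer $l$. Hayou et al. (2019) found the rate: $1-c^l$ is of order $1/l^2$ for ReLU and $\beta_q/l$ for smooth activations. From this, and from experiments, they concluded that smooth activations should train faster, and that the best point of the EOC has $\beta_q\approx L$. Their theorems concern two inputs at initialization, and do not bound a training time. Activations that become nearly linear with depth were later developed by Martens et al. (2021) and Li et al. (2022).

The Neural Tangent Kernel (NTK) of Jacot et al. (2018) links initialization to training. Its large-depth limit is known when the sample is fixed and the width is infinite; see, e.g., Xiao et al. (2020). In that limit the network never runs short of parameters. In the experiments of Hayou et al. (2019), however, the sample size $n$ is comparable to $N^2$, and much less is known at this scale. Montanari and Zhong (2022) and Benigni and Paquette (2025) treat two-layer networks. Fan and Wang (2020) treat deep networks with $n\asymp N$. Bombari et al. (2022) bound the smallest NTK eigenvalue of smooth deep networks for $n\le N^2/\mathrm{polylog}\,N$, with constants whose dependence on the depth is not tracked.

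We determine this dependence for the time needed to fit the bulk of the sample, and obtain three results. The first is a lower bound on the number of epochs in terms of the sequence $1-c^l$, valid for every Lipschitz activation and every set of inputs. The second is an exponential lower bound for ReLU: in $\mathrm{poly}(L)$ epochs, a ReLU network with $LN^2$ weights fits only $O(N^2\log^3L)$ labels. It builds on the observation of Balduzzi et al. (2017) and Luther and Seung (2019) that most deep ReLU neurons are almost always on or almost always off. The third shows that the first bound is attained by smooth activations, and hence that the rule $\beta_q\approx L$ is optimal.

All results concern the lazy regime (Chizat et al., 2019). The width tends to infinity first, and the constants do not depend on the depth. The proofs are in the Appendix.

## 2 Lazy training on the Edge of Chaos

### 2.1 Setup and notations

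Let $\phi$ be Lipschitz and not affine, and let $Z,Z'$ be independent standard Gaussian variables. The pair $(\sigma_b,\sigma_w)$ is on the EOC, with variance $q>0$, if
$$\sigma_b^2+\sigma_w^2\,\mathbb E\,\phi(\sqrt qZ)^2=q,\qquad \sigma_w^2\,\mathbb E\,\phi'(\sqrt qZ)^2=1 .$$
We assume this throughout. Put $\psi(z)=\sigma_w\phi(\sqrt qz)/\sqrt q$ and $b=\sigma_b/\sqrt q$, so that $b^2+\mathbb E\psi(Z)^2=\mathbb E\psi'(Z)^2=1$.

Inputs lie on the sphere $\mathbb S$ of radius $\sqrt N$ in $\mathbb R^N$. Inputs of lower dimension are padded with zeros. After dividing the pre-activations by $\sqrt q$, the network reads
$$h^0=\sqrt{1-b^2}\,x,\qquad y^l=W^lh^{l-1}+bB^l,\qquad h^l=\psi(y^l),\qquad F(x)=\frac{w^\top h^L}{\sqrt N}.$$
The $N\times N$ matrices $W^1,\dots,W^L$ have $\mathcal N(0,1/N)$ entries, the vectors $B^l$ and $w$ have $\mathcal N(0,1)$ entries, and all entries are independent.

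The correlation function is $f(c)=b^2+\mathbb E[\psi(Z)\psi(cZ+\sqrt{1-c^2}Z')]$. Two orthogonal inputs have correlations $c^1=b^2$ and $c^{l+1}=f(c^l)$. We write
$$p_l=1-c^l\qquad(l\ge1).$$

We train the $LN^2$ entries of the matrices $W^l$. With $\delta^k=\sqrt N\,\partial F/\partial y^k$, the gradient at initialization is proportional to
$$G(x)=\Big(\tfrac1N\,\delta^k(h^{k-1})^\top\Big)_{1\le k\le L}.$$
We shall see that $\|G(x)\|^2\to Lp_1$ as $N\to\infty$.

The sample consists of $n=\lceil\rho N^2\rceil$ inputs $x_i\in\mathbb S$, chosen independently of the network. The labels $Y_i$ are centred, have variance 1, and are independent of each other and of everything else. The loss is $\mathcal L(\Delta)=\frac1n\sum_i(\langle G(x_i),\Delta\rangle-Y_i)^2$. SGD starts from $\Delta_0=0$ and iterates
$$\Delta_{s+1}=\Delta_s-\frac{\eta}{Lp_1}\big(\langle G(x_{i_s}),\Delta_s\rangle-Y_{i_s}\big)G(x_{i_s}),\tag{1}$$
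where the indices $i_s$ are independent and uniform. This is the lazy limit, as $\alpha\to\infty$, of SGD on the model $\alpha(F-F_{\rm init})$. We take $0<\eta\le2$, since a larger step increases the residual of the example that it uses.

An epoch is $n$ steps. We denote by $\mathcal R(T)$ the loss of the average of $\Delta_0,\dots,\Delta_{\lfloor Tn\rfloor}$, in expectation over the labels and the indices. Thus $\mathcal R(0)=1$. "With high probability" (w.h.p.) means with probability tending to 1 as $N\to\infty$, all other quantities being fixed.

### 2.2 A time scale built from the correlations

**Definition 1.** For $\rho>0$, let
$$S(\rho)=\begin{cases}\displaystyle\sum_{1\le l\le1/\sqrt\rho}p_l&\text{if }\rho\le1,\\[3mm] p_{\lceil\rho/8\rceil}/\rho&\text{if }\rho>1,\end{cases}\qquad\qquad T^*(\rho)=\frac{Lp_1}{S(\rho)} .$$

The faster the correlations approach 1, the larger $T^*$ is. Since $p_l$ decreases,
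$$T^*(\rho)\ \ge\ L\max(\sqrt\rho,\rho).\tag{2}$$

## 3 Training time on the Edge of Chaos

We begin with the bound that holds for all activations.

**Theorem 1 (Lower bound).** *There is an absolute constant $c>0$ with the following property. For every activation, every point of its EOC, every $L\ge1$ and $\rho>0$, and any inputs, w.h.p.*
$$\mathcal R(T)\ge\tfrac12\qquad\text{for all }\eta\le2\text{ and all }T\le c\,T^*(\rho).$$

The proof gives the same bound for each individual iterate. By (2), a budget of $T$ epochs fails to halve the loss once $L$ exceeds a constant multiple of $TN/\sqrt n$, however the activation is tuned to the depth. This is a rigorous form, in the lazy regime, of the degradation of the training error of plain networks observed by He et al. (2016).

The reason is that each layer creates new features, which the subsequent random matrices squeeze into few directions. After $\ell$ layers, about $N/\ell$ directions remain.

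### 3.1 ReLU-like activation functions

An activation is *ReLU-like* if $\phi(x)=\lambda_+x$ for $x>0$ and $\phi(x)=\lambda_-x$ for $x\le0$, with $\lambda_+\ne\lambda_-$. Its EOC is a single point, with $\sigma_b=0$.

**Theorem 2 (Exponential lower bound).** *Let $\phi$ be ReLU-like. There is $c>0$, depending only on $\phi$, such that for all $L\ge2$ and $\rho>0$, and any inputs, w.h.p. $\mathcal R(T)\ge\frac12$ for all $\eta\le2$ and all*
$$T\le cL\exp\Big(c\max\Big\{\rho^{1/3},\ \frac{\rho}{\log^2L}\Big\}\Big).$$

Here the rate $p_l=O(1/l^2)$ has a second effect. At layer $l$, only a fraction $O(\sqrt{p_l})=O(1/l)$ of the neurons typically change sign across inputs. The whole network therefore has about $N\log L$ nonlinear neurons.

*Remark.* Layer-wise learning rates with the same average gain at most a factor $L$ in this bound, since they multiply each block of $G$ by at most $\sqrt L$. Moreover, by Lemma 5 below, any algorithm that fits the linearized network needs an exponentially large displacement $\Delta$.

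### 3.2 Smooth activation functions

For a smooth activation, the coefficient of Hayou et al. (2019) is
$$\beta_q=\frac{2\,\mathbb E\phi'(\sqrt qZ)^2}{q\,\mathbb E\phi''(\sqrt qZ)^2}=\frac{2}{\mathbb E\psi''(Z)^2}.$$
As the point of the EOC may depend on $L$, we need a notion of smoothness that is uniform along the curve.

**Definition 2.** Let $\nu=\min_{s,t}\mathbb E(\psi(Z)-s-tZ)^2$. The initialization is *$A$-regular* if $\psi'$ is locally absolutely continuous, $|\psi'|\le A$, and $(\mathbb E\psi''(Z)^4)^{1/2}\le A\nu$.

*Example.* If $\phi'$ is bounded and Lipschitz, each point of the EOC is $A$-regular for some $A$. For Tanh and ELU, one value of $A$ works for all $q\in(0,1]$. On that range $\beta_q\asymp q^{-2}$ for Tanh and $\beta_q\asymp q^{-1}$ for ELU (Section A.1).

**Theorem 3 (Matching upper bound).** *For every $A$ there are $c,C,L_0>0$ with the following property. Let the initialization be $A$-regular, with $L\ge L_0$ and $\beta_q\le AL$. Let the inputs be independent and uniform on $\mathbb S$, with $L^{-2}\le\rho\le cL$, and take $\eta=1/4$. Then for every $T>0$, w.h.p.*
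$$\mathcal R(T)\le C\,\frac{T^*(\rho)}{T}.$$
*Moreover, up to constants depending only on $A$,*
$$T^*(\rho)\asymp\begin{cases}\dfrac{L}{\beta_q\log\big(1+1/(\beta_q\sqrt\rho)\big)}&\text{if }\rho\le1,\\[4mm] L\rho\,(1+\rho/\beta_q)&\text{if }\rho\ge1.\end{cases}\tag{3}$$

By Theorems 1 and 3, the number of epochs needed to bring the loss below $1/2$ has the order (3). The table lists this number for three sample sizes.

| Activation and initialization | $n=(N/L)^2$ | $n=N^2$ | $n=cLN^2$ |
|---|---|---|---|
| Any activation on the EOC | $\Omega(1)$ | $\Omega(L)$ | $\Omega(L^2)$ |
| Smooth, $\beta_q\asymp L$ | $\Theta(1)$ | $\Theta(L)$ | $\Theta(L^2)$ |
| Smooth, $\beta_q$ fixed | $\Theta(L/\log L)$ | $\Theta(L)$ | $\Theta(L^3)$ |
| ReLU-like | $\Omega(L)$ | $\Omega(L)$ | $e^{\Omega(L/\log^2L)}$ |

**Choosing the point of the EOC.** The second row attains the first. This characterizes the rule of Hayou et al. (2019).

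**Corollary 1.** *Consider $A$-regular initializations indexed by $L\to\infty$, and uniform inputs. The number of epochs is within a constant factor of the universal lower bound $L\max(\sqrt\rho,\rho)$, throughout the range $L^{-2}\le\rho\le cL$, if and only if $\beta_q\asymp L$.*

The proofs also give the spectrum behind these rates.

**Corollary 2.** *Under the assumptions of Theorem 3, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the normalized Fisher matrix $\mathbb E_x[G(x)G(x)^\top]/(Lp_1)$. Then w.h.p. $\sum_{i>n}\lambda_i\asymp1/T^*(\rho)$. When $\beta_q\asymp L$, this is $N/(L\sqrt n)$ for $n\le N^2$ and $N^2/(Ln)$ for $n\ge N^2$.*

## 4 Discussion

In the lazy regime, the propagation of the correlation between two inputs determines the order of the training time of a smooth deep network, up to sample sizes proportional to its number of weights. At that sample size, smoothness reduces a nearly exponential time to a polynomial one. Tuning $\sigma_b$ so that $\beta_q\asymp L$ gains a further factor $L$, after which no Lipschitz activation on the EOC can improve the order.

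The results have limits. They concern random labels, so they measure optimization and not generalization. We do not quantify how large $N$ must be in terms of $L$. The exponent in Theorem 2 is not claimed to be sharp, and its constant degenerates if the two slopes are brought together as $L$ grows. Finally, training that leaves the lazy regime may be faster. Whether the separation survives feature learning remains open.

## References

- Balduzzi, D., Frean, M., Leary, L., Lewis, J. P., Ma, K., McWilliams, B. (2017). The shattered gradients problem. *ICML*.
- Benigni, L., Paquette, E. (2025). Eigenvalue distribution of the Neural Tangent Kernel in the quadratic scaling. arXiv:2508.20036.
- Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*
- Bombari, S., Amani, M. H., Mondelli, M. (2022). Memorization and optimization in deep neural networks with minimum over-parameterization. *NeurIPS*.
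- Cesa-Bianchi, N., Long, P., Warmuth, M. (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks*.
- Chizat, L., Oyallon, E., Bach, F. (2019). On lazy training in differentiable programming. *NeurIPS*.
- Fan, Z., Wang, Z. (2020). Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. *NeurIPS*.
- Greengard, L., Rokhlin, V. (1987). A fast algorithm for particle simulations. *J. Comput. Phys.*
- Hayou, S., Doucet, A., Rousseau, J. (2019). On the impact of the activation function on deep neural networks training. *ICML*.
- He, K., Zhang, X., Ren, S., Sun, J. (2016). Deep residual learning for image recognition. *CVPR*.
- Jacot, A., Gabriel, F., Hongler, C. (2018). Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*.
- Li, M., Nica, M., Roy, D. (2022). The neural covariance SDE. *NeurIPS*.
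- Luther, K., Seung, H. S. (2019). Sample variance decay in randomly initialized ReLU networks. arXiv:1902.04942.
- Martens, J., et al. (2021). Rapid training of deep neural networks without skip connections or normalization layers using Deep Kernel Shaping. arXiv:2110.01765.
- Montanari, A., Zhong, Y. (2022). The interpolation phase transition in neural networks. *Ann. Statist.*
- Newman, C. M. (1986). The distribution of Lyapunov exponents: exact results for random matrices. *Comm. Math. Phys.*
- Poole, B., Lahiri, S., Raghu, M., Sohl-Dickstein, J., Ganguli, S. (2016). Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*.
- Schoenholz, S., Gilmer, J., Ganguli, S., Sohl-Dickstein, J. (2017). Deep information propagation. *ICLR*.
- Schröder, D., Cui, H., Dmitriev, D., Loureiro, B. (2023). Deterministic equivalent and error universality of deep random features learning. *ICML*.
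- Venkov, B. (2001). Réseaux et designs sphériques. *Monogr. Enseign. Math.* 37.
- Xiao, L., Pennington, J., Schoenholz, S. (2020). Disentangling trainability and generalization in deep neural networks. *ICML*.
- Yang, G. (2019). Scaling limits of wide neural networks with weight sharing. arXiv:1902.04760.

## A Proofs

For $z,z'\in\mathbb R^N$ we write $\langle z,z'\rangle_N=z^\top z'/N$ and $|z|^2=\langle z,z\rangle_N$. We put $\operatorname{tr}_N=\frac1N\operatorname{tr}$, and $\odot$ is the entrywise product.

A random variable is $O(a_N)$, or $o(a_N)$, if its ratio to $a_N$ is bounded, or tends to 0, in every $L^s$ with $s<\infty$. These terms may depend on $L$ and $\psi$, but they are uniform in $x\in\mathbb S$. For example $\|W^l\|_{\rm op}=O(1)$. We write $o_P(1)$ for convergence to 0 in probability. A variable that is both $O(1)$ and $o_P(1)$ is $o(1)$. The constants $c,C$ never depend on $N$, $L$ or $\rho$.

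### A.1 The correlation function

Expand $\psi=\sum_ia_iH_i$ in orthonormal Hermite polynomials. Then $f(c)=b^2+\sum_ia_i^2c^i$ and $f(1)=f'(1)=1$. The function $\omega(p)=1-f'(1-p)$ is increasing and concave on $[0,1]$, is at most 1, and vanishes only at 0. Set
$$\omega_l=\omega(p_l),\qquad\mu_l=1-\omega_l,\qquad v_l=p_{l+1}-\mu_lp_l,\qquad v_0=p_1 .$$
Since $p_l-p_{l+1}=\int_0^{p_l}\omega$,
$$\tfrac12p_l\omega_l\le p_l-p_{l+1}\le p_l\omega_l,\qquad0\le v_l\le p_l\omega_l.\tag{4}$$
Concavity of $p\mapsto1-f(1-p)$ gives $p_{l+1}\ge p_l\operatorname{Var}\psi(Z)$. So $(p_l)$ is positive and strictly decreasing.

Define $\bar\psi_l(t)=\mathbb E\psi(t+\sqrt{p_l}Z)$, whose first two derivatives are bounded, and
$$e_l(t,u)=\psi(t+u)-\bar\psi_l(t)-\bar\psi_l'(t)u,\qquad\zeta_l(t,u)=\psi'(t+u)-\bar\psi_l'(t).$$
For fixed $t$ and $u\sim\mathcal N(0,p_l)$, Gaussian integration by parts gives
$$\mathbb E_ue_l=\mathbb E_u[ue_l]=\mathbb E_u\zeta_l=0.\tag{5}$$
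Put $V_l(t)=\mathbb E_ue_l^2$ and $U_l(t)=\mathbb E_u\zeta_l^2$. The function $U_l$ is bounded, and $V_l\le p_lU_l$ by the Gaussian Poincaré inequality. Expectations of functions of $t$ at layer $l$ are taken under $t\sim\mathcal N(0,c^l)$. From the formulas for $f$ and $f'$,
$$\mathbb E\bar\psi_l^2=p_1-p_{l+1},\qquad\mathbb E\bar\psi_l'^2=\mu_l,\qquad\mathbb EV_l=v_l,\qquad\mathbb EU_l=\omega_l .$$

**Lemma 1.** *(i) If $\phi$ is ReLU-like, then $p_l\le C/l^2$, with $C$ depending on $\phi$.*

*(ii) If the initialization is $A$-regular, then $\beta_q\ge4/A$, $\mathbb EU_l^2\le A^2\omega_l^2$ and $\mathbb EV_l^2\le A^2v_l^2$. Up to constants depending on $A$,*
$$p_l\asymp\frac{\beta_q}{\beta_q+l},\qquad\omega_l\asymp\frac1{\beta_q+l},\qquad v_l\asymp p_l\omega_l .$$

These are non-asymptotic forms of the rates of Hayou et al. (2019).

*Proof.* (i) Here $\omega(p)$ is a positive multiple of $\arccos(1-p)$, so $\omega(p)\ge c\sqrt p$. By (4), $p_{l+1}^{-1/2}-p_l^{-1/2}\ge c/4$.

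(ii) We have $\nu=\sum_{i\ge2}a_i^2\le\frac12$ and $2/\beta_q=f''(1)=\sum_ii(i-1)a_i^2$. Hence $2\nu\le2/\beta_q\le A\nu$, and $\beta_q\ge4/A$. Since $A\ge1$,
$$1=\sum_iia_i^2\le a_1^2+2/\beta_q\le A\operatorname{Var}\psi(Z).$$
Thus $p_1\ge1/A$ and $p_{l+1}\ge p_l/A$. By concavity,
$$2\nu p\le p\,\omega(1)\le\omega(p)\le2p/\beta_q .$$
Therefore $\nu\le1/p_{l+1}-1/p_l\le A/\beta_q$, which gives the orders of $p_l$ and $\omega_l$. Next,
$$v_l=p_l^2\int_0^1sf''(1-p_ls)\,ds\ \ge\ p_l^2\int_0^1sf''(1-s)\,ds=\nu p_l^2 .$$
With (4), this gives the order of $v_l$. Finally $U_l(t)\le p_l\mathbb E_u\psi''(t+u)^2$ by the Poincaré inequality. Hence $\mathbb EU_l^2\le A^2\nu^2p_l^2$ and $\mathbb EV_l^2\le A^2\nu^2p_l^4$. ∎

*Tanh and ELU.* The ratio $(\mathbb E\psi''^4)^{1/2}/\nu$ is unchanged when $\psi$ is multiplied by a constant or shifted by an affine function. As $q\to0$,
$$\frac1q\Big(\frac{\tanh(\sqrt qz)}{\sqrt q}-z\Big)\to-\frac{z^3}3,\qquad\frac1{\sqrt q}\Big(\frac{\mathrm{ELU}(\sqrt qz)}{\sqrt q}-z\Big)\to\frac{z^2}2\mathbf 1_{z<0}.$$
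By dominated convergence, these functions and their second derivatives converge in Gaussian $L^4$. The ratio is thus continuous on $(0,1]$ with a finite limit at 0. Also $\sup|\psi'|=\sigma_w\asymp1$ on that range. This proves the claims made after Definition 2.

### A.2 Decomposition of the gradient

We split each layer into a part that does not depend on the input, a linear response, and a remainder. This adapts the "linear plus noise" decomposition of nonlinear random matrix theory; see, e.g., Schröder et al. (2023) and Benigni and Paquette (2025).

Define vectors and matrices that do not depend on $x$ by
$$\bar h^0=0,\qquad\bar y^l=W^l\bar h^{l-1}+bB^l,\qquad\bar h^l=\bar\psi_l(\bar y^l),\qquad D_l=\operatorname{diag}\bar\psi_l'(\bar y^l).$$
Back-propagation reads $g^L=w$, $\delta^l=\psi'(y^l)\odot g^l$ and $g^l=(W^{l+1})^\top\delta^{l+1}$. Its input-independent version is $\bar g^L=w$, $\bar\delta^l=D_l\bar g^l$ and $\bar g^l=(W^{l+1})^\top\bar\delta^{l+1}$.

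A tilde denotes the difference, as in $\tilde h^l=h^l-\bar h^l$. Let $u^l=y^l-\bar y^l=W^l\tilde h^{l-1}$ and $\zeta^l=\zeta_l(\bar y^l,u^l)$. The *forward sources* are $e^0=h^0$ and $e^l=e_l(\bar y^l,u^l)$. The *backward sources* are $\varepsilon^l=\zeta^l\odot g^l$. Then
$$\tilde h^l=D_lW^l\tilde h^{l-1}+e^l,\qquad\tilde\delta^l=D_l(W^{l+1})^\top\tilde\delta^{l+1}+\varepsilon^l,\qquad\tilde\delta^L=\varepsilon^L .$$
Solving these recursions gives
$$\tilde h^{k-1}=\sum_{j<k}\Phi_{k,j}e^j,\qquad\tilde\delta^k=\sum_{m\ge k}\Psi_{k,m}\varepsilon^m,\tag{6}$$
where
$$\Phi_{k,j}=(D_{k-1}W^{k-1})\cdots(D_{j+1}W^{j+1}),\qquad\Psi_{k,m}=\big(D_k(W^{k+1})^\top\big)\cdots\big(D_{m-1}(W^m)^\top\big).$$
Empty products are the identity. These matrices do not depend on $x$.

Put $\tilde G(x)=\big(\frac1N\tilde\delta^k(\tilde h^{k-1})^\top\big)_k$. The $k$-th block of $G-\tilde G$ is $\frac1N\big(\bar\delta^k(h^{k-1})^\top+\tilde\delta^k(\bar h^{k-1})^\top\big)$. So $G(x)-\tilde G(x)$ lies in a subspace $\mathcal E_0$ that does not depend on $x$, with $\dim\mathcal E_0\le2LN$.

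**Decoupling.** We use Gaussian conditioning as in Bolthausen (2014) and Yang (2019). Fix $x\in\mathbb S$, let $x'$ be uniform on $\mathbb S$, and mark vectors computed from $x'$ with a prime. Let $\Pi_l$ be the orthogonal projection onto the span of $\bar h^{l-1},\tilde h^{l-1},\tilde h'^{\,l-1}$. With $W_\circ^l$ a fresh copy of $W^l$, set
$$\check W^l=W_\circ^l\Pi_l+W^l(I-\Pi_l).$$
Given the earlier layers, $\check W^l$ has the law of $W^l$ and is independent of $W^l\Pi_l$. The forward passes use $W^l$ only through $W^l\Pi_l$. Hence $\check W^l$ is independent of the earlier layers, of all the vectors $\bar y^k,u^k,u'^k$, and of the other matrices $\check W^k$.

We define $\widehat W^l$ in the same way, with another fresh copy and the projection onto $\bar h^{l-1}$ alone. These matrices do not depend on the inputs, and are independent of all the $\bar y^k$. Both $W^l-\check W^l$ and $W^l-\widehat W^l$ have rank at most 3 and norm $O(1)$.

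**Lemma 2.** *(i) Given $x'$ and the earlier layers, the triples $(\bar y_i^l,u_i^l,u_i'^{\,l})$ are i.i.d. centred Gaussian, with covariance*
$$\mathsf R_l=\operatorname{diag}(c^l,p_l,p_l)+O(N^{-1/2}).$$
*For any Borel function of the triple with polynomial growth, its average over $i$ equals its expectation under the limiting law, up to $O(N^{-1/2})$.*

*(ii) Replace $W^l$ by $\check W^l$ in the backward recursions. Each backward vector then changes by $O(1)$ in Euclidean norm. For two backward vectors $z,z'$ and a bounded function $\chi$ of the triples, $\sum_i\chi_iz_iz_i'$ changes by $O(1)$.*

*(iii) $\|G(x)\|^2=Lp_1+O(N^{-1/2})$. With $\gamma_l=1-\prod_{l<k\le L}\mu_k$, the Gram matrix of $\tilde\delta^{l+1},\tilde\delta'^{\,l+1}$ for $\langle\cdot,\cdot\rangle_N$ is $\gamma_lI_2+O(N^{-1/2})$.*

*(iv) Let $\mathcal B_l\subset\mathbb R$ be Borel sets, and let $\mathbf 1_l$ be the indicator vector of $\{i:\bar y_i^l\in\mathcal B_l\}$. The vectors $\Phi_{k,j}(\mathbf 1_j\odot e^j)$, $j<k$, are pairwise orthogonal for $\langle\cdot,\cdot\rangle_N$ up to $o(1)$. So are the vectors $\Psi_{k,m}(\mathbf 1_m\odot\varepsilon^m)$, $m\ge k$. Up to $o(1)$, their squared norms are*
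$$\mathbb E[V_j\mathbf 1_{\mathcal B_j}]\prod_{j<l<k}\mu_l\qquad\text{and}\qquad\mathbb E[U_m\mathbf 1_{\mathcal B_m}]\prod_{k\le l<m}\mu_l .$$
*For $j=0$ there is no indicator, and the first factor is $v_0$.*

*Proof.* (i) The claim on $\mathsf R_1$ holds because $\langle x,x'\rangle_N=O(N^{-1/2})$. If $b=0$ then $\bar y^1=0$, and we drop that coordinate at the first layer. In all other cases the limiting covariance is nonsingular.

By Rosenthal's inequality, the average of $\chi$ is $\mathbb E_{\mathsf R_l}\chi+O(N^{-1/2})$. The map $\mathsf R\mapsto\mathbb E_{\mathsf R}\chi$ grows polynomially. It is smooth near a nonsingular matrix, because the Gaussian density is. This proves the second claim at layer $l$. Applying it to the pairwise products of $\bar\psi_l(t)$, $\psi(t+u)-\bar\psi_l(t)$ and $\psi(t+u')-\bar\psi_l(t)$ gives the claim on $\mathsf R_{l+1}$.

(ii) Every backward vector has the form $Mw$. Here $M$ is independent of $w$, and is a sum of products of bounded diagonal matrices and matrices $(W^l)^\top$. The replacement changes $M$ by a matrix of bounded rank and norm $O(1)$. The changes in question are therefore $Ew$ or $w^\top Ew$, with $E$ of bounded rank, of norm $O(1)$, and independent of $w$.

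(iii) Make the replacement of (ii). For backward vectors $z,z'$ at layer $l+1$ and bounded functions $\chi,\chi'$ of the triple at layer $l$, independence and (i) give
$$\big\langle\chi\odot(\check W^{l+1})^\top z,\ \chi'\odot(\check W^{l+1})^\top z'\big\rangle_N=\mathbb E[\chi\chi']\,\langle z,z'\rangle_N+O(N^{-1/2}).\tag{7}$$
At layer $L$ we have likewise $\langle\chi\odot w,\chi'\odot w\rangle_N=\mathbb E[\chi\chi']+O(N^{-1/2})$. By induction, up to $O(N^{-1/2})$,
$$|\delta^l|^2=1,\qquad|\bar\delta^l|^2=\langle\delta^l,\bar\delta^l\rangle_N=\langle\delta^l,\delta'^{\,l}\rangle_N=\prod_{l\le k\le L}\mu_k .$$
Since $|h^l|^2=p_1+O(N^{-1/2})$, both claims follow.

(iv) The backward statement follows from (7) and $\mathbb E_u\zeta_l=0$.

For the forward statement, call $z$ *admissible at layer $l$* if it is a function of the first $l-1$ layers, $|z|=O(1)$, and $\langle z,\bar h^{l-1}\rangle_N=o(1)$. Given those layers, Gaussian regression gives $(W^lz)_i=s\bar y_i^l+s'u_i^l+r_i$, where $r_i$ is centred Gaussian and independent of $(\bar y^l_i,u^l_i)$. By (i), $s=o_P(1)$ and $s'$ is bounded in probability. The law of large numbers then gives, for admissible $z,z'$,
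$$\langle D_lW^lz,D_lW^lz'\rangle_N=\mu_l\langle z,z'\rangle_N+o(1).$$
With (5), it also shows that $D_lW^lz$, $\mathbf 1_l\odot e^l$ and $\bar h^l$ are pairwise orthogonal up to $o(1)$. The first two are thus admissible at layer $l+1$, and we conclude by induction. ∎

We call $v_j\prod_{j<l<k}\mu_l$ and $\omega_m\prod_{k\le l<m}\mu_l$ the *masses* at layer $k$ of the sources $e^j$ and $\varepsilon^m$. By telescoping, the forward masses sum to $p_k$, and the backward masses sum to $\gamma_{k-1}\le1$.

### A.3 Proof of Theorem 1

We say that a random map $x\mapsto X(x)$ is *$(\rho,E)$-compressible* if there is a random subspace $\mathcal E$, not depending on $x$, such that
$$\dim\mathcal E\le(\rho+o(1))N^2,\qquad\operatorname{dist}(X(x),\mathcal E)^2\le E+o(1).$$
When maps are added, the values of $\rho$ add, and so do those of $\sqrt E$. When the maps live on disjoint sets of layers, the values of $E$ add. Since $\dim\mathcal E_0=o(N^2)$, any such bound for $\tilde G$ holds for $G$.

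The next lemma rests on following a subspace through a product of Gaussian matrices, as in Newman (1986).

**Lemma 3.** *Let $I$ be an interval of layers and $\ell\ge1$. Let $J$ be either a set of forward sources with $k-j\ge\ell$ for all $k\in I$, $j\in J$, or a set of backward sources with $m+1-k\ge\ell$ for all $k\in I$, $m\in J$. Let $z_k(x)$ be the contribution of $J$ to (6), and $\alpha_k$ its total mass. For every $\tau\ge2$ there is a subspace of $(\mathbb R^N)^I$, not depending on $x$ and of dimension at most $2\tau N/\ell+1$, that contains a family $(\hat z_k(x))_{k\in I}$ with*
$$|z_k-\hat z_k|^2\le e^{-\tau}\alpha_k+o(1)\qquad(k\in I).$$

*Proof.* The family $(z_k)_{k\in I}$ is an input-independent linear image of its member closest to $J$. This settles the case $\ell\le2\tau$. Assume $\ell>2\tau$, and put $r=2\tau/\ell$.

*Reduction to independent matrices.* In the forward case, start from $z_s$ with $s=\max J+1$. It is independent of $(\widehat W^l)_{l\ge s}$. Each $z_l$ is admissible, and $\bar h^{l-1}$ is either 0 or has $|\bar h^{l-1}|^2\to p_1-p_l>0$. Hence $|(W^l-\widehat W^l)z_l|=o(1)$.

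In the backward case, let $t=\min J$. By Lemma 2(ii) and (iv), $z_{t-1}$ equals $\sqrt{\alpha_t}\,D_{t-1}\xi$ up to $o(1)$. Here $\xi$ is $(\check W^t)^\top$ applied to an independent vector of norm $\sqrt N$. So $\xi$ is standard Gaussian, and independent of the earlier layers and of all the $\bar y^l$. Replacing $W^l$ by $\widehat W^l$ for $l<t$ changes the matrix applied to $\xi$ by bounded rank and norm $O(1)$. This changes each $z_k$ by $o(1)$.

In both cases, after conditioning on the $\bar y^l$ and relabelling, we have a recursion $z_{(i)}=D_{(i)}X_iz_{(i-1)}$. The $X_i$ are independent matrices with i.i.d. $\mathcal N(0,1/N)$ entries, independent of $z_{(0)}$. At least $\ell-2\ge\ell/2$ steps are made before $I$ is reached.

*Following a subspace.* Fix a subspace $E_0$ of dimension $\lceil rN\rceil$. Let $E_i$ be a subspace of the same dimension containing $D_{(i)}X_iE_{i-1}$, chosen by a fixed rule. Let $z^\perp_{(i)}$ be the component of $z_{(i)}$ orthogonal to $E_i$, and let $P$ project onto $(X_iE_{i-1})^\perp$. Then
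$$z_{(i)}-D_{(i)}PX_iz_{(i-1)}^\perp\in E_i .$$
The Gaussian vector $X_iz_{(i-1)}^\perp$ is independent of $P$. So $PX_iz_{(i-1)}^\perp$ has a rotation-invariant law, and squared norm $(1-r)|z_{(i-1)}^\perp|^2+o(1)$. It follows that
$$|z_{(i)}^\perp|^2\le(1-r)\operatorname{tr}_N(D_{(i)}^2)\,|z_{(i-1)}^\perp|^2+o(1).$$
The factor $\operatorname{tr}_ND_{(i)}^2$ tends to the corresponding $\mu_l$, which is also the factor by which the mass changes. On reaching $I$, the relative squared error is therefore at most $(1-r)^{\ell/2}\le e^{-\tau}$.

Project onto the current subspace at that point, and propagate the projection through $I$ by the same recursion. Each further step multiplies both the squared error and the mass by $\mu_l$, up to $o(1)$. ∎

Put $\vartheta(\rho)=\min(\rho^{-1/2},\rho^{-1})$.

**Lemma 4.** *For every $K\ge1$ and $\rho>0$, the restriction of $\tilde G$ to the layers $k\ge K$ is $(\rho,\,Cp_K\vartheta(\rho))$-compressible, with $C$ absolute.*

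*Proof.* **Step 1: homogeneous intervals.** For $s\ge0$ let
$$I_s=\{K\le k\le L:\ 2^{-s-1}<p_k/p_K\le2^{-s}\}.$$
Suppose $I_s=[k_1,k_2]$ has $H\ge2$ elements. By (4),
$$p_{k_2}\ge p_{k_1}-p_{k_2}\ge(H-1)p_{k_2}\omega_{k_2}/2 .$$
Concavity gives $\omega_{k_1}\le2\omega_{k_2}$. So $\omega_k\le8/H$ on $I_s$, which also holds if $H=1$.

It suffices to prove $(\rho,Cp\,\vartheta(\rho))$-compressibility on any interval $I$ of $H$ layers on which $p_k\le p$ and $\omega_k\le8/H$. Indeed, we can then give $I_s$ the budget $2^{-s/2}\rho/4$, and the errors $C2^{-s/2}p_K\vartheta(\rho)$ are summable.

**Step 2: a dyadic partition.** We use the partition of the fast multipole method (Greengard and Rokhlin, 1987). Relabel $I$ as $\{1,\dots,H\}$. Place the source $e^j$ at position $\max(j,0)$, and the source $\varepsilon^m$ at position $\min(m+1,H+1)$.

At any layer of $I$, position 0 carries forward mass at most $p$. By (4), every other position carries forward mass at most $8p/H$. Position $H+1$ carries backward mass at most 1, and every other position at most $8/H$.

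For a layer $k$ and a position $i\ne k$, define their *scale* as the largest $\ell\in\{1,2,4,\dots\}$ with $|\lfloor k/\ell\rfloor-\lfloor i/\ell\rfloor|\ge2$, or as 1 if there is none. Then $\ell\le|k-i|<4\ell$. On each side of $k$, the set of positions of scale $\ell$ depends only on $\lfloor k/\ell\rfloor$.

By (6), $\tilde G=\sum_{\ell,\ell'\le H}G_{\ell,\ell'}$ on $I$, where $G_{\ell,\ell'}$ keeps the forward sources of scale $\ell$ and the backward sources of scale $\ell'$. Put
$$\ell_*=\min(\ell,\ell'),\qquad t=\ell\ell'/H\le\ell_* .$$
By Lemma 2(iv), $\|G_{\ell,\ell'}\|^2$ is at most $o(1)$ plus
$$p\sum_{k=1}^H\Big(\frac{32\ell}H+\mathbf 1_{k<4\ell}\Big)\Big(\frac{32\ell'}H+\mathbf 1_{H+1-k<4\ell'}\Big)\le Cpt .$$
Here we used that both indicators hold for at most $4\ell_*$ values of $k$, and only if $H<8\max(\ell,\ell')$. Thus $G_{\ell,\ell'}$ is $(0,Cpt)$-compressible.

Now cut $I$ into at most $2H/\ell_*$ windows on which $\lfloor k/\ell_*\rfloor$ is constant. On a window, the two sets of sources are constant, and $G_{\ell,\ell'}=(z_k'z_k^\top/N)_k$ with $z_k$ forward and $z'_k$ backward. Apply Lemma 3 to both factors. By bilinearity, $(\hat z_k'\hat z_k^\top/N)_k$ lies in a subspace whose dimension is at most the product of the two dimensions. Its squared error at layer $k$ is at most $9e^{-\tau}\alpha_k\alpha_k'+o(1)$. So, for each $\tau\ge2$,
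$$G_{\ell,\ell'}\ \text{ is }\ \Big(\frac{8\tau^2}{\ell_*t},\ Cpte^{-\tau}\Big)\text{-compressible}.$$

**Step 3: summation.** Fix $\lambda>0$ and put $t_*=\sqrt{\lambda/\ell_*}$. If $t\le t_*$, approximate $G_{\ell,\ell'}$ by 0. Otherwise take $\tau=2+2\log(t/t_*)$, which gives the error $Cpt_*^2/t$.

For fixed $\ell_*$, the values of $t$ form a geometric progression of ratio 2, bounded by $\ell_*$, and each occurs at most twice. So the square roots of the errors sum to at most $C\sqrt{p\min(\ell_*,t_*)}$. The budgets sum to at most $C(\lambda\ell_*)^{-1/2}$ if $\ell_*^3>\lambda$, and to 0 otherwise. Summing over $\ell_*=1,2,4,\dots$, we obtain compressibility on $I$ with parameters
$$(C\lambda^{-2/3},\,Cp\lambda^{1/3})\ \text{ if }\lambda\ge1,\qquad(C\lambda^{-1/2},\,Cp\lambda^{1/2})\ \text{ if }\lambda\le1 .$$
Choose $\lambda$ so that the first parameter equals $\rho$. ∎

**Lemma 5.** *Suppose that $G$ is $(\rho/4,E)$-compressible, with $E>0$. Then w.h.p. $\mathcal R(T)\ge\frac12$ for all $\eta\le2$ and $T\le Lp_1/(48E)$. Moreover, any label-dependent $\Delta$ with $\mathbb E_Y\mathcal L(\Delta)\le\frac14$ has $\mathbb E_Y\|\Delta\|^2\ge n/(48E)$.*

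*Proof.* Let $\theta_1\ge\dots\ge\theta_n$ be the eigenvalues of the Gram matrix $\Theta$ of the $G(x_i)$. W.h.p. $\dim\mathcal E\le n/3$ and $\frac1n\sum_i\operatorname{dist}(G(x_i),\mathcal E)^2\le2E$. By the Eckart–Young theorem, $\frac1n\sum_{i>n/3}\theta_i\le2E$.

Put $\eta'=\eta/(Lp_1)$. Averaged over the indices in (1), the residual after $s$ steps is $-(I-\eta'\Theta/n)^sY$. If $s\le Tn$ and $\eta'T\theta\le1$, then $(1-\eta'\theta/n)^s\ge1-\eta'T\theta$. So the square of this factor, or of its average over $s$, is at least $1-2\eta'T\theta$. That bound is trivial if $\eta'T\theta>1$. Jensen's inequality and $\mathbb EYY^\top=I$ give
$$\mathcal R(T)\ge\frac1n\sum_{i>n/3}(1-2\eta'T\theta_i)\ge\frac23-\frac{8TE}{Lp_1}.$$
This proves the first claim. For the second, ridge regression gives, for $z>0$,
$$\mathbb E_Y\min_\Delta\Big[\mathcal L(\Delta)+\frac zn\|\Delta\|^2\Big]=\frac zn\operatorname{tr}(\Theta+z)^{-1}.\tag{8}$$
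The right side is at least $\frac23-2E/z$. Take $z=12E$. ∎

*Proof of Theorem 1.* By Lemma 5, it suffices to show that
$$G\text{ is }(\rho/4,\ CS(\rho))\text{-compressible}.\tag{9}$$
If $\rho\le1$, let $K=\lfloor\rho^{-1/2}\rfloor$. Approximating the layers $k\le K$ of $\tilde G$ by 0 costs at most $\sum_{k\le K}p_k=S(\rho)$. By Lemma 4, the other layers cost at most $Cp_K\rho^{-1/2}\le2CS(\rho)$.

If $\rho>1$, let $K=\lceil\rho/8\rceil$. Keep the layers $k<K$ entirely, which uses a budget below $\rho/8$. Apply Lemma 4 to the others with the budget $\rho/8$. ∎

### A.4 Proof of Theorem 2

Fix an integer $K\in[2,L]$ and $\tau\ge1$. Let $\mathcal B_l=[-\tau\sqrt{p_l},\tau\sqrt{p_l}]$. Since $\psi'$ is constant on each half-line,
$$V_l(t)\le U_l(t)\le Ce^{-\tau^2/2}\qquad\text{for }t\notin\mathcal B_l .$$
We have $c^l\ge c^2>0$ for $l\ge2$. So, by Lemmas 1(i) and 2(i), the fraction of indices with $\bar y_i^l\in\mathcal B_l$ is at most $C\tau/l+o(1)$. This is trivial for $l=1$.

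For $k\le K$, approximate the two sums in (6) by
$$\hat h_k=\Phi_{k,0}e^0+\sum_{1\le j<k}\Phi_{k,j}(\mathbf 1_j\odot e^j),\qquad\hat\delta_k=\sum_{k\le m\le K}\Psi_{k,m}(\mathbf 1_m\odot\varepsilon^m).$$
Approximate the layers $k>K$ of $\tilde G$ by 0. The family $(\hat\delta_k\hat h_k^\top/N)_{k\le K}$ is an input-independent bilinear function of the retained coordinates of the forward and backward sources. There are at most $(C\tau\log K+o(1))N$ coordinates of each kind. So the family lies in a subspace of dimension at most $(C_1\tau^2\log^2K+o(1))N^2$.

By Lemma 2(iv), up to $o(1)$, we have $|\hat\delta_k|\le1$ and
$$|\tilde h^{k-1}-\hat h_k|^2\le CKe^{-\tau^2/2},\qquad|\tilde\delta^k-\hat\delta_k|^2\le CKe^{-\tau^2/2}+\mathbf 1_{K<L}\prod_{l=k}^K\mu_l .$$
Since $\mu_lp_l\le p_{l+1}$, we have $p_k\prod_{l=k}^K\mu_l\le p_{K+1}$. The total squared error is thus at most
$$CK^2e^{-\tau^2/2}+\mathbf 1_{K<L}\Big(2Kp_{K+1}+\sum_{k>K}p_k\Big)\le CK^2e^{-\tau^2/2}+\mathbf 1_{K<L}\frac CK .$$

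Let $c_0=(32C_1)^{-1/3}$. For $\rho$ above a suitable constant, choose
$$K=\min\big(L,\lfloor e^{c_0\rho^{1/3}}\rfloor\big),\qquad\tau^2=\frac{\rho}{4C_1\log^2K}.$$
Then $\tau^2\ge8\log K$, so $K^2e^{-\tau^2/2}\le e^{-\tau^2/4}$. Also $\tau^2\ge c\max(\rho^{1/3},\rho/\log^2L)$. If $K<L$, then $1/K\le2e^{-c_0\rho^{1/3}}$ and $\rho/\log^2L\le\rho^{1/3}/c_0^2$. Hence $G$ is $(\rho/4,E)$-compressible with
$$E=C\exp\big(-c\max(\rho^{1/3},\rho/\log^2L)\big).$$
For bounded $\rho$ the same holds, because $G$ is $(0,\sum_kp_k)$-compressible and $\sum_kp_k\le C$. Lemma 5, with $p_1=1$, concludes the proof. ∎

### A.5 Comparison with a Gaussian model

We also write $V_j$ and $U_m$ for the matrices $\operatorname{diag}V_j(\bar y^j)$ and $\operatorname{diag}U_m(\bar y^m)$. Define a positive semidefinite operator $\mathsf M$ on families $\Delta=(\Delta^1,\dots,\Delta^L)$ of $N\times N$ matrices by
$$\langle\Delta,\mathsf M\Delta\rangle=\sum_{1\le j<m\le L}\gamma_m\Big\|U_m^{1/2}\sum_{j<k\le m}\Psi_{k,m}^\top\Delta^k\,\Phi_{k,j}V_j^{1/2}\Big\|_F^2.\tag{10}$$

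**Lemma 6.** *Let $P$ be a random orthogonal projection. Let $x$ be uniform on $\mathbb S$ and independent of the pair formed by the network and $P$. Then*
$$\|P\tilde G(x)\|^2\ge N^{-2}\operatorname{tr}(P\mathsf M)-o_P(1).$$

*Proof.* **Step 1: the gradient as a quadratic map.** Let $\zeta_l^\circ(t,u)=\zeta_l(t,u)-\bar\psi_l''(t)u$. Like $e_l$, it is orthogonal to $1$ and $u$ for each fixed $t$. Put $\zeta^{\circ l}=\zeta_l^\circ(\bar y^l,u^l)$ and
$$\xi(x)=\big(e^0,\ (e^l,\ \zeta^{\circ l},\ \zeta^l\odot\tilde g^l)_{1\le l\le L}\big)\in\mathbb R^{(3L+1)N}.$$
We have
$$\varepsilon^l=\zeta^l\odot\tilde g^l+\bar g^l\odot\big(\zeta^{\circ l}+\bar\psi_l''(\bar y^l)\odot u^l\big),\tag{11}$$
and $u^l=W^l\sum_{j<l}\Phi_{l,j}e^j$. So both sums in (6) are linear in $\xi$, with coefficients that do not depend on $x$.

Clip the entries of $\bar g^l$ in (11) to $[-M,M]$. This turns $\tilde G$ into $\tilde G_M=\Lambda(\xi\otimes\xi)/N$, where $\Lambda$ is linear, does not depend on $x$, and has $\|\Lambda\|_{\rm op}=O(1)$.

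By Lemma 2, $\bar g^l$ is within $O(1)$, in Euclidean norm, of a vector whose entries are conditionally i.i.d. Gaussian with variance at most $1+o(1)$. The bracket in (11) equals $\zeta^l$, which is bounded. Hence $\limsup_N\mathbb E\|\tilde G-\tilde G_M\|^2\to0$ as $M\to\infty$. It suffices to prove the lemma for $\tilde G_M$.

**Step 2: the overlap of two inputs.** Define a block-diagonal matrix $\Sigma$ as follows.

- On the coordinates of $e^0$ it is $p_1I$.
- On $(e_i^l,\zeta_i^{\circ l})$ it is the covariance of $(e_l,\zeta_l^\circ)(\bar y_i^l,u)$ for $u\sim\mathcal N(0,p_l)$.
- On $\zeta_i^l\tilde g_i^l$ it is $\gamma_lU_l(\bar y_i^l)$.

Its norm is bounded. Given the network, let $\Gamma\sim\mathcal N(0,\Sigma)$. By Lemma 2 and (7), there is a constant $\sigma^2$ such that
$$\operatorname{tr}\Sigma^2/N,\qquad\xi^\top\Sigma\xi/N,\qquad\Gamma^\top\Sigma\Gamma/N\qquad\text{all equal }\sigma^2+o(1).\tag{12}$$

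We claim that $\xi(x)^\top\xi(x')/\sqrt N$ converges to $\mathcal N(0,\sigma^2)$ in law and in all moments. We reveal its terms in order.

The first term, $p_1x^\top x'/\sqrt N$, converges to $\mathcal N(0,p_1^2)$ with all moments.

The forward term of layer $l$ is $N^{-1/2}\sum_i\chi(\bar y_i^l,u_i^l,u_i'^{\,l})$, where
$$\chi(t,u,u')=e_l(t,u)e_l(t,u')+\zeta_l^\circ(t,u)\zeta_l^\circ(t,u').$$
Under the limiting law, $\chi$ is orthogonal to every polynomial of degree at most 2. Indeed, each monomial has degree at most 1 in $u$ or in $u'$. So $\mathsf R\mapsto\mathbb E_{\mathsf R}\chi$ vanishes at the limiting covariance, together with its gradient. By Lemma 2(i), $\mathbb E_{\mathsf R_l}\chi=O(1/N)$. Given the earlier layers, the term is therefore asymptotically centred Gaussian with variance $\mathbb E\chi^2$.

The backward terms are $N^{-1/2}\sum_i\zeta_i^l\zeta_i'^{\,l}\tilde g_i^l\tilde g_i'^{\,l}$. By Lemma 2(ii) we may compute them with the matrices $\check W$. We reveal them for $l=L,\dots,1$, after the forward passes. The pairs $(\tilde g_i^l,\tilde g_i'^{\,l})$ are then conditionally i.i.d. Gaussian, with covariance $\gamma_lI_2+O(N^{-1/2})$. Also $\sum_i\zeta_i^l\zeta_i'^{\,l}=O(\sqrt N)$. So the conditional mean is $o(1)$, and the term is conditionally asymptotically Gaussian with variance $\gamma_l^2\,\mathbb EU_l^2$.

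Each conditional limit follows from Lyapunov's theorem, and each term is $O(1)$ by Rosenthal's inequality. The limiting variances are deterministic and sum to $\sigma^2$. Successive conditioning in the characteristic function proves the claim.

**Step 3: moment tensors.** We use the identity behind the moment criterion for spherical designs (Venkov, 2001). Let $\mathsf T_s=\mathbb E_x\xi^{\otimes2s}-\mathbb E_\Gamma\Gamma^{\otimes2s}$. Expanding its Hilbert–Schmidt norm gives
$$\mathbb E\|\mathsf T_s\|^2=\mathbb E(\xi^\top\xi')^{2s}-2(2s-1)!!\,\mathbb E(\xi^\top\Sigma\xi)^s+(2s-1)!!\,\mathbb E(\Gamma^\top\Sigma\Gamma)^s .$$
By (12) and the claim, this is $o(N^s)$.

The quartic form $Q(z)=\|P\Lambda(z\otimes z)\|^2/N^2$ is given by a tensor of Hilbert–Schmidt norm $O(1/N)$, uniformly in $P$. The cases $s=2$ and $s=4$ thus show that, given the network and $P$, the first two moments of $Q(\xi)$ and $Q(\Gamma)$ differ by $o_P(1)$. The Poincaré inequality gives $\operatorname{Var}_\Gamma Q(\Gamma)=O(1/N)$. By Chebyshev's inequality,
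$$Q(\xi)=\mathbb E_\Gamma Q(\Gamma)+o_P(1).$$

**Step 4: the Gaussian expectation.** Let $\Gamma_e^j$ and $\Gamma_\varepsilon^m$ be the blocks of $\Gamma$ corresponding to $e^j$ and $\zeta^m\odot\tilde g^m$. Then $\Lambda(\Gamma\otimes\Gamma)$ is the sum of
$$\Big(\big(\textstyle\sum_{m\ge k}\Psi_{k,m}\Gamma_\varepsilon^m\big)\big(\sum_{j<k}\Phi_{k,j}\Gamma_e^j\big)^\top\Big)_k$$
and a term that does not involve $\Gamma_\varepsilon$. The two terms are uncorrelated, because $\Gamma_\varepsilon$ is centred and independent of the other blocks. The second moment of the first term is (10) plus nonnegative terms with $j=0$. Hence $\mathbb E_\Gamma Q(\Gamma)\ge N^{-2}\operatorname{tr}(P\mathsf M)$. ∎

### A.6 The spectrum of the Gaussian model

From now on the initialization is $A$-regular, and constants depend on $A$. For a positive semidefinite operator with eigenvalues $s_1\ge s_2\ge\cdots$, put
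$$\operatorname{tail}(\cdot,\rho)=N^{-2}\sum_{i>\rho N^2}s_i .$$
For an interval $I$, let $\mathsf M_I$ be the part of (10) with $j,m\in I$. It involves only the layers in $I$.

**Lemma 7.** *There are $H_0,c_1,c>0$ with the following property. Let $H$ be a power of two with $\max(H_0,\beta_q/(8A))\le H\le L/4$, and let $I=[H,2H)$. For $0<\rho\le c_1H$, w.h.p.*
$$\operatorname{tail}(\mathsf M_I,\rho)\ge c\,p_H\min(H,\vartheta(\rho)).$$

*Proof.* Write $p=p_H$. By Lemma 1(ii), $\omega_l\asymp1/H$ and $v_l\asymp p/H$ for $H\le l\le4H$. We take $H_0\ge4$ so large that $\omega_l\le\frac12$ on this range. Then $\prod_{l\in I}\mu_l\ge c$, and $\gamma_m\ge c$ for $m\in I$.

**Step 1: a triangular submatrix.** By (10), $\mathsf M_I=\mathsf X^\top\mathsf X$, where $\mathsf X$ has block rows $(j,m)$ and block columns $k$. The row $(j,m)$ meets only the columns $j<k\le m$.

Fix powers of two $\ell\le\ell'\le H/2$. Cut $I$ into consecutive pairs $(J,J')$ of intervals of length $\ell'$. Cut each $J'$ into windows $\Omega$ of length $\ell$. There are $H/(2\ell)$ windows. To a window $\Omega\subset J'$, assign the columns $k\in\Omega$ and the rows $(j,m)\in J\times\Omega$.

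Delete all other rows and columns, which can only decrease the singular values. What remains is block lower triangular. Call its diagonal blocks $\mathsf X_\Omega$. For every $\lambda>0$,
$$\det(I+\mathsf M_I/\lambda)\ge\prod_\Omega\det(I+\mathsf X_\Omega^\top\mathsf X_\Omega/\lambda).\tag{13}$$
Indeed, the later columns do not meet the rows of the first window. So the Schur complement onto that window dominates $I+\mathsf X_\Omega^\top\mathsf X_\Omega/\lambda$, and (13) follows by induction.

**Step 2: two moments of a diagonal block.** The matrix $\mathsf X_\Omega\mathsf X_\Omega^\top$ is a sum over $k\in\Omega$ of positive semidefinite terms. The $k$-th term has the same nonzero eigenvalues as $\Xi_k'\otimes\Xi_k$, where
$$\Xi_k=\sum_{j\in J}\Phi_{k,j}V_j\Phi_{k,j}^\top,\qquad\Xi_k'=\sum_{m\in\Omega,\ m\ge k}\gamma_m\Psi_{k,m}U_m\Psi_{k,m}^\top .$$
In normalized traces we may replace each $W^l$ by $\widehat W^l$, as the difference has bounded rank. Let $X$ be $\widehat W^l$ or its transpose. If $D$ is diagonal, $R$ is symmetric, and both have norm $O(1)$ and are independent of $X$, then Wick's formula and the Poincaré inequality give
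$$\operatorname{tr}_N(DXRX^\top D)=\operatorname{tr}_ND^2\,\operatorname{tr}_NR+o(1),$$
$$\operatorname{tr}_N(DXRX^\top D)^2=(\operatorname{tr}_ND^2)^2\operatorname{tr}_NR^2+\operatorname{tr}_ND^4\,(\operatorname{tr}_NR)^2+o(1).$$
So each layer increases the limit of the ratio $\operatorname{tr}_NR^2/(\operatorname{tr}_NR)^2$ by at most $A^2/\mu_l\le2A^2$. For $R=V_j$ or $R=U_m$, this ratio starts at most at $A^2$, by Lemma 1(ii). The triangle inequality gives, w.h.p.,
$$\operatorname{tr}_N\Xi_k\asymp\frac{p\ell'}H,\qquad\operatorname{tr}_N\Xi_k^2\le C\ell'(\operatorname{tr}_N\Xi_k)^2,$$
$$\operatorname{tr}_N\Xi_k'\asymp\frac{\#\{m\in\Omega:m\ge k\}}H,\qquad\operatorname{tr}_N\Xi_k'^2\le C\ell\,(\operatorname{tr}_N\Xi_k')^2 .$$
Put $\theta=p\ell^2\ell'/H^2$. Summing over $k$, again with the triangle inequality,
$$N^{-2}\operatorname{tr}(\mathsf X_\Omega\mathsf X_\Omega^\top)\ge c\theta,\qquad N^{-2}\operatorname{tr}(\mathsf X_\Omega\mathsf X_\Omega^\top)^2\le C\ell\ell'\theta^2 .$$

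Take $\lambda=(C/c)\ell\ell'\theta$. Since $\log(1+s)\ge s-s^2/2$, each factor in (13) has logarithm at least $cN^2/(\ell\ell')$. Let $s(r)$ be the $\lceil rN^2\rceil$-th eigenvalue of $\mathsf M_I$, or 0 beyond its dimension. We obtain, w.h.p.,
$$\int_0^\infty\log\Big(1+\frac{s(r)}\lambda\Big)dr\ge c_2\rho_1,\qquad\text{where }\ \rho_1=\frac H{\ell^2\ell'},\quad\lambda\rho_1\asymp\frac{p\ell\ell'}H.\tag{14}$$
We use only the choices with $\ell'=H/2$ or $\ell=1$. For these, $\lambda\rho_1\asymp p\,\vartheta(\rho_1)$. The corresponding values of $\rho_1$ run from $8/H^2$ to $H$, with consecutive ratios at most 4.

**Step 3: the largest eigenvalues cannot account for (14).** Apply Lemma 4 with the budget $r/2$, and restrict its subspace to the layers in $I$. Apply Lemma 6 to the projection onto the orthogonal complement of that subspace within those layers. Since $\mathsf M\succeq\mathsf M_I$, for each $r>0$ we get $\operatorname{tail}(\mathsf M_I,r)\le Cp\,\vartheta(r)$ w.h.p.

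The function $r\vartheta(r)$ is nondecreasing. So for each $r\le\rho_1$, w.h.p.,
$$s(r)\le\frac3r\operatorname{tail}(\mathsf M_I,r/2)\le C\lambda\,(\rho_1/r)^2 .$$
Also, w.h.p. $\|\mathsf M_I\|_{\rm op}$ is bounded independently of $N$. By bounded convergence, for $0<\kappa<1$,
$$\int_0^{\kappa\rho_1}\log\Big(1+\frac{s(r)}\lambda\Big)dr\le\rho_1\int_0^\kappa\log(1+C/r^2)\,dr+o_P(1).$$
For a small $\kappa$ depending only on $A$, this is below $c_2\rho_1/2$ w.h.p. Then (14) and $\log(1+s)\le s$ give
$$\operatorname{tail}(\mathsf M_I,\kappa\rho_1)\ge c_2\lambda\rho_1/2\ge cp\,\vartheta(\rho_1).$$
Put $c_1=\kappa$. Given $\rho\le\kappa H$, take the smallest available $\rho_1\ge\rho/\kappa$. Then $\rho_1\le\max(8/H^2,4\rho/\kappa)$, so $\vartheta(\rho_1)\ge c\min(H,\vartheta(\rho))$. ∎

### A.7 Proofs of Theorem 3 and of the corollaries

*Proof of Theorem 3.* Formula (3) follows from Definition 1 and Lemma 1(ii).

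**Step 1: the tail.** We show that w.h.p.
$$\operatorname{tail}(\mathsf M,2\rho)\ge cS(\rho).\tag{15}$$
Let $H_1$ be the smallest power of two that is at least $\max\big(H_0,\ \beta_q/(8A),\ 2\max(\rho,1)/c_1\big)$. The assumptions give $H_1\le L/4$, provided that $L_0$ is large and the constant in $\rho\le cL$ is small.

The operators $\mathsf M_{[H,2H)}$ act on disjoint sets of layers, and their sum is at most $\mathsf M$. By Lemma 7,
$$\operatorname{tail}(\mathsf M,2\rho)\ge c\sum_Hp_H\min(H,\vartheta(\rho)),$$
where $H$ runs over the powers of two in $[H_1,L/4]$.

If $\rho>1$, the first term suffices, because $p_{H_1}\asymp\beta_q/(\beta_q+\rho)\asymp p_{\lceil\rho/8\rceil}$.

If $\rho\le1$, put $K=\rho^{-1/2}\le L$ and split $S(\rho)=\sum_{l\le K}p_l$ as follows.

- The terms with $l<H_1$ sum to at most $\min(H_1,K)$, and $p_{H_1}\asymp1$.
- The terms with $l\in[H,2H)$ sum to at most $p_H\min(H,K)$.
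- The largest $H$ exceeds $L/8$, so the terms beyond it sum to at most $8p_H\min(H,K)$.

This proves (15).

**Step 2: leave-one-out distances.** Let $d_i$ be the distance from $G(x_i)$ to the span of the other gradients. Let $P$ project onto the orthogonal complement of the sum of that span and $\mathcal E_0$. This sum has dimension at most $n+2LN\le2\rho N^2$, and it does not involve $x_i$. By Lemma 6 and (15), w.h.p.
$$d_i^2\ge\|P\tilde G(x_i)\|^2\ge cS(\rho).$$
By exchangeability, this holds for a fraction $1-o_P(1)$ of the indices. The Schur complement formula gives $[(\Theta+z)^{-1}]_{ii}\le1/(z+d_i^2)$. Therefore
$$\frac zn\operatorname{tr}(\Theta+z)^{-1}\le\frac{z}{cS(\rho)}+o_P(1).\tag{16}$$

**Step 3: SGD.** We use the comparison argument of Cesa-Bianchi et al. (1996). By Lemma 2(iii) and a union bound, w.h.p. $\|G(x_i)\|^2\le2Lp_1$ for all $i$. Put $\eta'=1/(4Lp_1)$.

Fix any $\Delta_*$, possibly depending on the labels. Let $r$ and $r_*$ be the residuals of $\Delta_s$ and $\Delta_*$ on the example $i_s$. Then
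$$\|\Delta_{s+1}-\Delta_*\|^2-\|\Delta_s-\Delta_*\|^2\le-2\eta'r(r-r_*)+\tfrac12\eta'r^2\le-\tfrac12\eta'r^2+\eta'r_*^2 .$$
Sum over $0\le s\le\lfloor Tn\rfloor$, average over the indices, and use the convexity of $\mathcal L$. The expected loss of the averaged iterate is at most
$$2\Big[\mathcal L(\Delta_*)+\frac zn\|\Delta_*\|^2\Big],\qquad z=\frac{4Lp_1}T .$$
Minimize over $\Delta_*$ and average over the labels. By (8) and (16), $\mathcal R(T)\le CT^*(\rho)/T$ w.h.p. ∎

*Proof of Corollary 1.* If $\beta_q\asymp L$, enlarge $A$ if necessary so that $\beta_q\le AL$. Then (3) has order $L\max(\sqrt\rho,\rho)$ on the whole range, and Theorem 3 applies.

Conversely, at $\rho=cL$, Theorem 1 and Lemma 1(ii) give a lower bound of order $L^2(1+L/\beta_q)$. So $L/\beta_q$ must stay bounded.

Next, $\omega_l\le2/\beta_q$, so $\gamma_{k-1}\le2L/\beta_q$. Hence $G$ is $(0,2L^2p_1/\beta_q)$-compressible. By Lemma 5, at least $\beta_q/(96L)$ epochs are needed for every $\rho$. At $\rho=L^{-2}$ the universal bound equals 1, so $\beta_q/L$ must stay bounded too. ∎

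*Proof of Corollary 2.* The quantity $Lp_1\sum_{i>n}\lambda_i$ is the minimum of $\mathbb E_x\operatorname{dist}(G(x),\mathcal E)^2$ over subspaces $\mathcal E$ of dimension $n$. By (9), it is at most $CS(\rho)$ w.h.p. For the lower bound, take a minimizing $\mathcal E$, and apply Lemma 6 and (15) to the projection onto $(\mathcal E+\mathcal E_0)^\perp$. ∎
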